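# ON THE SINGULAR STEPS OF THE DISCRETE MAXIMUM PRINCIPLE AND THE ZEROS OF LINEAR RECURRENCES

Claude

*Autonomous unpublished manuscript*

For a linear multistage process with one bounded input, the steps at which the maximum principle of A. I. Propoi ⁽¹⁾ leaves the control undetermined are the zeros of a linear recurrence sequence. By the Skolem–Mahler–Lech theorem ⁽²⁾ these zeros form finitely many arithmetic progressions, some of which may be single points. We determine how many progressions are needed, up to a constant in the exponent. For a sequence of order $n$, with repeated roots and ratios that are roots of unity both allowed, $n^{Cn}$ progressions always suffice, and $\lfloor n/2\rfloor!$ may be necessary.

The first bound depending on $n$ alone, due to Schmidt ⁽³⁾, was triply exponential. Amoroso and Viada ⁽⁴⁾ reduced it to $\exp\exp(70n)$. For simple non-degenerate sequences they obtained $(8n)^{4n^5}$ ⁽⁵⁾, improving on Evertse, Schlickewei and Schmidt ⁽⁶⁾. For equations in roots of unity Evertse ⁽⁷⁾ obtained $n^{O(n^2)}$.

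Our proof is an induction in which each unit of order costs only a power of $n$. We keep the division into small and large solutions used in ⁽³,⁶⁾. Large solutions are treated by Schmidt's method for the Subspace Theorem, carried out on a Grassmannian. This removes, in the case we need, the factor $2^{2n}$ in the bound of Evertse and Ferretti ⁽⁸⁾, an improvement asked about in ⁽⁹⁾. Repeated roots are treated by comparing Bézout's theorem with a Lehmer-type bound, an idea of Bombieri, Masser and Zannier ⁽¹⁰⁾.

The process studied in ⁽¹⁾ is

$$x(k+1)=Ax(k)+\varphi(u(k)),\qquad u(k)\in U\qquad(k=0,\dots,N-1),\tag{1}$$

with $x\in\mathbb R^n$, $n\ge2$, and with a cost $F(x(N))$ to be minimized for a given $x(0)$. We work under three hypotheses:

1. The matrix $A$ is nonsingular.
2. The set $\varphi(U)$ is a convex polytope.
3. The function $F$ is convex on $\mathbb R^n$.

Let $p(k)=A'p(k+1)$ be the adjoint variables. The maximum principle requires $\varphi(u(k))$ to maximize $(p(k+1),\cdot)$ on $\varphi(U)$. Call the step $k$ *singular* if the maximizer is not unique. If $\varphi(U)$ is a segment with direction $b$, this happens exactly when $(p(N),A^jb)=0$ for $j=N-1-k$.

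By a *sequence* we mean a function

$$\psi(k)=\sum_{i=1}^sP_i(k)\alpha_i^k\qquad(k\in\mathbb Z),\tag{2}$$

with distinct nonzero complex *roots* $\alpha_i$ and nonzero polynomials $P_i$. Its *order* is $\sum(\deg P_i+1)$. A *progression* is a set $k_0+Q\mathbb Z$; the case $Q=0$ is allowed.

**Problem.** Find the least number $Z(n)$ such that the zero set of every sequence of order at most $n$ is a union of at most $Z(n)$ progressions.

**Theorem 1.** *There is an absolute constant $C$ such that*

$$\lfloor n/2\rfloor!\ \le\ Z(n)\ \le\ n^{Cn}\qquad(n\ge2).$$

*Thus $\log Z(n)$ has the exact order $n\log n$.*

**Theorem 2.** (a) *If $\varphi(U)$ is a segment, the singular steps are those for which $N-1-k$ lies in a certain union of at most $n^{Cn}$ progressions. This union depends on $A$, $b$ and the vector $p(N)$, but not on $N$. For some real data it cannot be formed from fewer than $\lfloor n/4\rfloor!$ progressions.*

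(b) *Let $\varphi(U)$ have $E$ edges. Suppose that $b,Ab,\dots,A^{n-1}b$ are independent for each edge direction $b$, that no ratio of distinct eigenvalues of $A$ is a root of unity, and that no reachable terminal state minimizes $F$ on all of $\mathbb R^n$. Then, outside a set of at most $En^{Cn}$ steps, all optimal controls give the same value $\varphi(u(k))$, and this value is a vertex.*

We begin with the lower bound in Theorem 1.

*Lower bound.* The example places the familiar permutation solutions of a unit equation on a single cyclic orbit. Take distinct primes $p_{ij}>4m$ $(1\le i,j\le m)$ and roots of unity $\zeta_{ij}$ of these orders. Put

$$X_i=\prod_j\zeta_{ij},\qquad Y_j=\prod_i\zeta_{ij},\qquad \psi(k)=\sum_iX_i^k-\sum_jY_j^k .$$

The *support* of $k$ is the set of pairs $(i,j)$ with $p_{ij}\nmid k$. If no two of its pairs share a row or a column, the terms cancel and $\psi(k)=0$.

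Suppose instead that two pairs lie, say, in row $i$. Then $X_i^k$ differs from every other root of unity occurring in $\psi(k)+\bar\psi(k)$. Divide by $X_i^k$ and average over Galois conjugates. One term gives $1$, and each of the other $4m-1$ gives at most $1/4m$ in absolute value. Hence $\psi(k)+\bar\psi(k)\ne0$, and so $\psi(k)\neq0$.

For a permutation $\pi$, choose $k_\pi$ congruent to $1$ modulo each $p_{i\pi(i)}$ and to $0$ modulo the other primes. It is a zero. A progression through $k_\pi$ and $k_{\pi'}$, with $\pi\neq\pi'$, contains $2k_\pi-k_{\pi'}$. The support of this number is the union of the two graphs, so it is not a zero. Therefore $m!$ progressions are needed, both for $\psi$, of order at most $2m$, and for the real sequence $\psi+\bar\psi$, of order at most $4m$.

*Upper bound.* We first fix some notation. The letter $c$ denotes absolute constants, which may change from line to line. Neither they nor the constants in $O(\cdot)$ depend on $C$. The summands in (2) are *blocks*, their monomials $ak^e\alpha_i^k$ are *terms*, and $\psi_I$ is the sum of the blocks with $i\in I$.

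Grouping the roots whose ratios are roots of unity gives

$$\psi(k)=\sum_{\beta,e}k^e\beta^kf_{\beta,e}(k),\tag{3}$$

where each $f_{\beta,e}$ is a sum of terms $a\zeta^k$ with roots of unity $\zeta$. A zero is *isolated* if it lies in no infinite progression of zeros. On a progression with a sufficiently divisible difference, the $f_{\beta,e}$ are constant and the functions $k^e\beta^k$ are independent. Hence a zero $k$ is non-isolated exactly when all the $f_{\beta,e}(k)$ vanish.

We write $\int\cdots dv$ for the sum over the places of a number field containing the data, with the usual weights. The archimedean places have total weight $1$, and $\int\log|\gamma|_v\,dv=0$ for $\gamma\ne0$. The height is $h(y)=\int\log\max_j|y_j|_v\,dv$. For a number we put $h(\gamma)=h(1:\gamma)$, so that $\int\big|\log|\gamma|_v\big|\,dv=2h(\gamma)$. For a sequence with algebraic roots, $h$ alone means $h(\alpha_1:\dots:\alpha_s)$.

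The height of a subspace is that of its Plücker vector. Euclidean norms at infinity give the height $h_2$. We use two standard facts ⁽¹¹⁾. First, $h_2(T\cap T')\le h_2(T)+h_2(T')$. Second (Siegel's lemma), a rational subspace $T\neq 0$ contains a nonzero integer vector whose entries are at most $\exp(h_2(T)/\dim T)$ in absolute value.

**Lemma 1.** *There is an absolute constant $c_0$ with the following property. Let $\psi\ne0$ have algebraic roots and order at most $n$. Let $S$ be a finite set of its zeros with $h\cdot\operatorname{diam}S\le n^{-c_0}$. Suppose that each ratio $(\alpha_i/\alpha_j)^k$, $i\ne j$, takes each value at most $\mu$ times on $S$, where $\mu\ge1$. Then $|S|\le n^{c_0}\mu$.*

**Proof.** Let $L$ be a large fixed power of $n$. Suppose that $h\cdot\operatorname{diam}S\le1/L$ and $|S|>n^2L^3\mu$. Choose greedily $L$ elements of $S$ such that no number $\gamma=(\alpha_i/\alpha_j)^{k-l}$, with $i\ne j$ and $k\ne l$, is a root of unity of order at most $L$. Translate so that one of the chosen elements is $0$.

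Averaging over the complex embeddings $\sigma$, we have

$$\operatorname{Av}_\sigma\,\sigma\gamma/|\sigma\gamma|=O(L^{-1/4}).\tag{4}$$

This is clear for a root of unity. For other $\gamma$, of degree $D$, the angular discrepancy of the conjugates is $O\big((h(\gamma)+\log(2D)/D)^{1/3}\big)$ ⁽¹²⁾. Also $1/L\ge h(\gamma)\gg 1/(D\log^33D)$ ⁽¹³⁾. These two estimates give (4).

Any $n$ of the vectors $(1,k,\dots,k^{n-1})$ are independent. By Forster's theorem ⁽¹⁴⁾ there are therefore weights $w_k>0$ such that the orthogonal projection $\Pi$ of $\mathbb C^L$ onto $\{(w_kP(k))_k:\deg P<n\}$ has all diagonal entries equal to $n/L$.

The vectors $(k^e\alpha_i^k)_k$, $e\le\deg P_i$, are linearly dependent, and so are their conjugates. For every $\sigma$ we thus have $\sum_iD_ip_i=0$, where $D_i=\operatorname{diag}(\sigma\alpha_i^k)$ and the $p_i$ lie in the range of $\Pi$ and are not all zero. Take the longest $p_i$, multiply by $D_i^{-1}$, and form the scalar product with $p_i$. It follows that $\|\Pi D_i^{-1}D_j\Pi\|\ge1/n$ for some $j\ne i$.

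Fix the pair $i,j$, and let $\theta=\arg\sigma(\alpha_j/\alpha_i)$. Outside a proportion $8n/L$ of the embeddings, $D_i^{-1}D_j$ is within $1/2n$ of $D_\theta=\operatorname{diag}(e^{\sqrt{-1}\,k\theta})$. By (4), the mean square of the Hilbert–Schmidt norm of $\Pi D_\theta\Pi$ is

$$\sum_{k,l}\Pi_{kl}^2\operatorname{Av}_\sigma e^{\sqrt{-1}\,(k-l)\theta}\le n^2/L+O(nL^{-1/4}).$$

So all pairs together account for a proportion $O(n^6L^{-1/4})<1$ of the embeddings. This is a contradiction. ∎

**Lemma 2.** (a) *Let $\zeta_1,\dots,\zeta_j$ be roots of unity and let $a_i\ne0$. The solutions $k$ of $\sum a_i\zeta_i^k=0$ with no vanishing proper subsum give at most $j^{c_0j}$ points $(\zeta_1^k:\dots:\zeta_j^k)$.*

(b) *A sequence of order at most $n$ with algebraic roots has at most $n^{c_0n}$ isolated zeros in any interval of length $n^{-c_0}/h$. If $h=0$, the bound holds on all of $\mathbb Z$.*

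**Proof.** (a) For $j=2$ there is at most one point. For $j\ge3$, choose one $k$ for each point. By Lemma 1, either there are at most $j^{c_0}$ points, or a proportion at least $j^{-c_0}$ of them share the value of one ratio. If two of the $\zeta_i$ coincide, all of them do. On these points two terms merge into one nonzero term. We obtain distinct points of the same kind for an equation with $j-1$ terms, and induction applies.

(b) Suppose a ratio $(\alpha_i/\alpha_j)^k$ repeats a value. Then it takes this value on a progression $k_0+Q\mathbb Z$, on which the sequence has smaller order. Under this restriction $h$ is multiplied by $Q$, the length of the interval is divided by $Q$, and isolated zeros remain isolated. So Lemma 1 and induction on the order apply. ∎

Lemma 2(a) disposes of the non-isolated zeros. At such a zero, split each $f_{\beta,e}$ into minimal vanishing subsums. There are at most $n^n$ partitions, and for each of them at most $n^{c_0n}$ choices of the projective points of its parts. Each choice that occurs defines a progression of zeros. It remains to bound the number of isolated zeros.

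**Lemma 3.** *Let $g\in(\overline{\mathbb Q}^*)^n$ with $h(g)>0$, and let $V$ be the hyperplane $y_1+\dots+y_n=0$ in $\overline{\mathbb Q}^n$. The nonzero points $y=(z_1g_1^k,\dots,z_ng_n^k)\in V$ with*

$$q:=kh(g)\ge n^c,\qquad h(z)\le q/2n$$

*lie in at most $n^c$ proper subspaces of $V$.*

**Proof.** Put $d=n-1$ and $\rho_{vj}=\log|g_j/g_1|_v/h(g)$. Let $j_v$ be an index at which $\rho_{vj}$ is largest. Then

$$\int\sum_{j\ne j_v}\rho_{vj}\,dv=-1,\qquad\int\sum_j|\rho_{vj}|\,dv\le2n.\tag{5}$$

For a subspace $T\subset V$ with Plücker coordinates $p_I$, put

$$h_q(T)=\int\max_{I\not\ni j_v}\Big(\log|p_I|_v-q\sum_{j\in I}\rho_{vj}\Big)dv.\tag{6}$$

For a vector we write $h_q(y)=\int\log\|y\|_{v,q}\,dv$, where $\|y\|_{v,q}=\max_{j\ne j_v}|y_j|_ve^{-q\rho_{vj}}$.

We have $h_q(V)=q$ and $|h_q-h_{q'}|\le2n|q-q'|$. By Hadamard's inequality, $h_q$ is subadditive on direct sums up to $O(n^2)$. The points in the lemma, which we call *solutions of level $q$*, satisfy $h_q(y)\le h(z)\le q/2n$.

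*Nearby levels.* Solutions with $q'\le q\le q'(1+1/10n^2)$ satisfy $h_{q'}(y)\le3q'/4n$. If they spanned $V$, we would get $q'\le 3q'/4+O(n^2)$, which is false. Consequently:

(∗) The solutions with levels in $[q',\Omega q']$, where $q'\ge n^c$ and $\Omega\ge2$, lie in $O(n^2\log\Omega)$ proper subspaces.

*A gap between minima.* Let $q\omega_1\le\dots\le q\omega_d$ be the successive infima of $h_q$ on $V$. Comparison with $h_0$ gives $|\omega_i|\le3n$. The absolute Minkowski theorem ⁽¹⁵,⁸⁾ gives

$$\sum_i\omega_i=1+O(n^2/q).$$

Choose a basis $f_i$ of $V$ with $h_q(f_i)\le q\omega_i+1$.

If there is a solution of level $q$, then $\omega_1\le1/2n$ and $\omega_d\ge1/n$. So for some $r<d$,

$$\omega_{r+1}>1/2n,\qquad\omega_{r+1}-\omega_r\ge\delta:=1/2n^2.$$

The space $T(q)=\operatorname{span}(f_1,\dots,f_r)$ contains all solutions of level $q$. It suffices to treat the levels with one fixed $r$. Put $t=d-r$ and $\gamma=2^{-n-5}\delta$.

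*Levels with $h(T(q))\le\gamma q$.* Any other subspace $T'$ of dimension $r$ has a complement spanned by vectors $f_j$, $j\in J$, with $J\ne\{r+1,\dots,d\}$. Subadditivity then gives

$$h_q(T')\ge h_q(T(q))+\delta q-O(n^2).$$

Define $w(T)$ by (6) with $q=1$, replacing $\log|p_I|_v$ by $0$ for every nonzero $p_I$ and omitting the other $I$. Then $|w(T)|\le2n$. Normalizing one $p_I$ to be $1$, we see that $|h_q(T)-qw(T)|\le2^{n+1}h(T)$.

Now let $q'\le q$ be two levels of the present kind with $T(q')\ne T(q)$. The preceding inequalities give $w(T(q'))\ge w(T(q))+\delta/2$. Hence only $O(n/\delta)$ different subspaces occur.

*Levels with $h(T(q))>\gamma q$.* Let $m$ be a large fixed power of $n$. We show that there are no $m$ such levels with

$$q_1\ge\exp(n^c),\qquad q_{l+1}\ge5m^2q_l/\delta.\tag{7}$$

Together with (∗), applied also below $\exp(n^c)$, this will prove the lemma. Suppose that such levels exist, and mark the objects of level $q_l$ by the index $l$. Put $N_l=\lfloor D/q_l\rfloor$, where $D\to\infty$ with everything else fixed.

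For $(x_1,\dots,x_t)\in V^t$, let $R_N$ be the rational span of the products of $N$ maximal minors of the $d\times t$ matrix of coordinates. This is the part of degree $N$ of the coordinate ring of a Grassmannian, so $\dim R_N\sim\text{const}\cdot N^{rt}$. Put $\mathcal E=\bigotimes_lR_{N_l}$, with variables $x_{l1},\dots,x_{lt}$ in the $l$-th factor.

Given ordered coordinates on $V$ for each $l$, attach the following numbers to a monomial. Let $w_{li}$ be its degree in the $i$-th row of the $l$-th matrix. Let $z_l$ be its degree in the last $t$ entries of the first column. For monomials of elements of $\mathcal E$ we have $w_{li}\le N_l$ and $\sum_iw_{li}=tN_l$. Put $\theta=t/d$ and $\varepsilon=\delta^2/4n$.

For each $l$, order $y_1,\dots,y_d$ as $\xi_{l1},\dots,\xi_{ld}$ so that all leading principal minors of $(\xi_{lj}(f_{li}))$ are nonzero. We claim that there is a nonzero $\Phi\in\mathcal E$, with integer coefficients of size at most $\exp(n^cN_1)$, which has two properties.

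(A) In each of the $n$ coordinate systems obtained by omitting one $y_j$, every monomial of $\Phi$ satisfies $\big|\sum_lw_{li}/N_l-\theta m\big|\le\varepsilon m$ for all $i$.

(B) In the coordinates $\xi_l$, every monomial of $\Phi$ satisfies

$$\sum_l\frac1{N_l}\Big(\sum_i\omega_{li}w_{li}-\delta z_l\Big)\le m(\theta-3\delta^2).\tag{8}$$

To see this, choose in each coordinate system a basis of $R_N$ consisting of products of minors. Each basis element has definite row degrees, and by symmetry the mean of $w_i/N$ over the basis is $\theta$.

For (B), choose the basis adapted to the filtration $p^jR_{N-j}$, where $p$ is the minor on the last $t$ rows. All monomials of an element divisible by $p^j$ have $z\ge j$. The mean of $j/N$ tends to $\int_0^1(1-x)^{rt}dx=1/(rt+1)\ge4\delta$.

Apply Chebyshev's inequality to the tensor products of basis elements. The summands in (A) and (8) are independent and are $O(n^2)$. Since $m$ is large, each of the $n+1$ requirements holds on a subspace of codimension at most $\dim\mathcal E/(2n+2)$ spanned by such products. These subspaces have $h_2\le n^cN_1\dim\mathcal E$. Siegel's lemma in their intersection gives $\Phi$.

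Now write $\Phi$ in the bases $f_l$, and consider a nonzero coefficient, belonging to a monomial with row degrees $w_{li}$. Estimate it at the place $v$ by using the coordinates $y_j$, $j\ne j_v$. By (A), the logarithm of its absolute value is at most

$$\sum_{l,i}w_{li}\log\|f_{li}\|_{v,q_l}+Dm\theta\sum_{j\ne j_v}\rho_{vj}+(\varepsilon Dm+o(D))\sum_j|\rho_{vj}|,$$

plus $n^cN_1$ at the archimedean places. The product formula and (5) show that every monomial in the bases $f_l$ satisfies

$$\sum_{l,i}\omega_{li}w_{li}/N_l\ge m(\theta-2n\varepsilon)-n^c/q_1-o(1)\ge m(\theta-\delta^2).\tag{9}$$

By the choice of $\xi_l$ there are vectors $f'_{li}\in f_{li}+\operatorname{span}(f_{l1},\dots,f_{l,i-1})$ with $\xi_{lj}(f'_{li})=0$ for $j<i$. Pass to the bases $f'_l$.

- Each coordinate with respect to $f_l$ becomes a combination of new coordinates of equal or larger index. Since $\omega_{li}$ is nondecreasing in $i$, inequality (9) is preserved.
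- Each $\xi_{lj}$ becomes a combination of new coordinates of equal or smaller index. The weights $\omega_{li}$ remain nondecreasing after $\delta$ is subtracted for $i>r$. So (8) is also preserved.

Subtracting (8) from (9), we find that every monomial in the bases $f'_l$ has

$$\sum_lz_l/N_l\ge2\delta m.\tag{10}$$

Next give the columns $x_{l2},\dots,x_{lt}$ values whose coordinates $y_1,\dots,y_d$ are roots of unity. Such points are Zariski dense. We can therefore make $t$ choices for each $l$ with these properties: each choice spans a hyperplane of $V$ together with $T(q_l)$; the $t$ hyperplanes meet exactly in $T(q_l)$; and no combination of choices annihilates $\Phi$.

For each $l$, one of the hyperplanes, $H_l$, has $h_2(H_l)\ge\gamma q_l/n$. Make the corresponding choices. We obtain a polynomial $\Phi_0\ne0$, homogeneous of degree $N_l$ in $x_{l1}$, with $h_2(\Phi_0)\le n^cN_1$.

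The polynomial $\Phi$ is unchanged when multiples of the other columns are added to the first. So (10) shows that every derivative of $\Phi_0$ of orders $i_l$ with $\sum i_l/N_l<2\delta m$ vanishes on $H_1\times\dots\times H_m$.

We now use the generalized Roth lemma ⁽¹⁶,⁸⁾. Let $0<\eta\le1$, and suppose that $N_l/N_{l+1}\ge2m^2/\eta$ and

$$N_lh_2(H_l)\ge(d-1)(3m^2/\eta)^m\Big(h_2(\Phi_0)+\sum_jN_j\Big)\qquad\text{for all }l.$$

The lemma states that some derivative with $\sum i_l/N_l\le2m\eta$ does not vanish identically on $H_1\times\dots\times H_m$.

Take $\eta=\delta/2$. The left side above is at least $\gamma D/2n$, and the right side is at most $n^c(6m^2/\delta)^mD/q_1$. Thus both hypotheses follow from (7), and we have a contradiction. ∎

**Lemma 4.** *Let a number field of degree $D$ contain a root of unity $\zeta$ of degree $d_0$ and multiplicatively independent numbers $\beta_1,\dots,\beta_t$, with $t<n$. Then*

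$$D\ge d_0\prod_j\frac{\eta}{h(\beta_j)},\qquad\text{where }\eta=(n\log3D)^{-n^c}.$$

**Proof.** We use the following consequence of the explicit theorem of Amoroso and Viada ⁽¹⁷⁾. Let a hypersurface in $\mathbb G_m^\ell$, $\ell\le n$, be defined over $\mathbb Q$ and have degree at most $\Theta$. Then each of its points of height below $\Theta^{-1}(n\log3\Theta)^{-n^c}$ lies on a torsion coset contained in the hypersurface.

Suppose the lemma is false. Then there are positive integers $\delta_j\le\lceil\eta/h(\beta_j)\rceil$ with $D<\Theta:=d_0\prod\delta_j\le2D$. The $\Theta$ numbers $\zeta^{e_0}\prod\beta_j^{e_j}$, with $0\le e_0<d_0$ and $0\le e_j<\delta_j$, satisfy a rational linear relation.

Discard the indices with $\delta_j=1$. For the others, let $\gamma_j$ be a $(\Theta/\delta_j)$-th root of $\beta_j$. The relation is a polynomial of degree at most $n\Theta$ that vanishes at $(\zeta,\gamma)$, a point of height at most $2n\eta/\Theta$. It therefore vanishes on a torsion coset through this point. As the $\gamma_j$ are independent, it vanishes identically once its first variable is set equal to $\zeta$. But its degree in that variable is less than $d_0$, which is impossible. ∎

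We now prove by induction that, for a large absolute constant $C$, a sequence of order $n$ has at most $n^{Cn}$ isolated zeros. For $n\le1$ there are none. Let $\psi$ have order $n\ge2$.

We may assume that its roots and coefficients are algebraic. Indeed, take any finite set of isolated zeros and regard the data as functions on an irreducible variety over $\overline{\mathbb Q}$. Choose an algebraic point at which the roots stay distinct and nonzero, the nonzero coefficients and the relevant nonzero values $f_{\beta,e}(k)$ stay nonzero, and each nonconstant ratio of roots has modulus different from $1$. These conditions hold on a dense open set in the complex topology. The chosen zeros remain isolated.

By Lemma 2(b) we may also assume $h>0$.

Let $W$ be the $n$-dimensional space spanned by the sequences $k^e\alpha_i^k$, $e\le\deg P_i$. For $w\in W$, let $B(w)$ be the set of isolated zeros of $\psi$ at which some nonzero $w_I$ of order less than $n$ vanishes.

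If $w$ is not proportional to $\psi$, subtracting a multiple of $\psi$ lowers its order below $n$. So the isolated zeros of $\psi$ at which $w$ vanishes lie in one set $B(w')$. In particular, a set of isolated zeros contained in no $B(w')$ determines $\psi$ in $W$ up to a factor.

**Lemma 5.** *For every $w\in W$ we have $|B(w)|\le n^{c+C(n-1)}$.*

**Proof.** If $I$ omits $j\ge1$ blocks, then $w_I$ has order at most $n-j$. By induction, the isolated zeros of all the sequences $w_I$ in question number at most

$$n^{C(n-1)}+\sum_{j\ge1}n^jn^{C(n-j)}\le3n\cdot n^{C(n-1)}.$$

At a non-isolated zero of some $w_I$, formula (3) gives a minimal vanishing subsum of $j\ge2$ terms of $w$. These terms have the same power of $k$, and their roots differ by roots of unity. There are at most $n^j$ such subsums. By Lemma 2(a), each confines $k$ to $j^{c_0j}$ progressions.

On each of these progressions $j$ roots merge, so $\psi$ has order at most $n-j+1$ there. The isolated zeros of $\psi$ on all of them number at most

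$$\sum_{j\ge2}n^{(c_0+1)j}n^{C(n-j+1)}\le n^{c+C(n-1)}.\qquad∎$$

Call an isolated zero *regular* if it is not in $B(\psi)$. At a regular zero, no nonempty proper subsum of the blocks of $\psi$ vanishes. The next lemma controls the heights of the polynomial factors.

**Lemma 6.** *Let $S$ be a finite set of at least $n^{6n}$ regular zeros, and suppose that each set $B(w)$ contains less than a third of $S$. Let $K$ be the diameter of $S$ and $g$ the greatest common divisor of its differences. Then*

$$\log(K/g)\le n^c|S|\log\big(|S|(2+Kh)\big).$$

**Proof.** Normalize so that $0\in S$, $\alpha_1=1$, and $P_1$ is monic. Put $H=2+Kh$. Consider the point

$$x^0=(\alpha_i^k)_{i\ge2,\ k\in S\setminus0}\in\mathbb G_m^{\,m},\qquad m=(s-1)(|S|-1),$$

and let $D$ be its degree over $\mathbb Q$. We estimate $D$ from below and from above.

*The lower estimate.* Let $\Lambda\subset\mathbb Z^m$ be the lattice of multiplicative relations among the coordinates of $x^0$. The group $G=\mathbb Z^m/\Lambda$ that they generate has rank $t$, with $1\le t<n$, and cyclic torsion, say of order $\nu$.

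The lattice $\Lambda^\perp\cap\mathbb Z^m=\operatorname{Hom}(G,\mathbb Z)$ consists of vectors of the form $(b_ik/g)$ with integers $b_i$. Its covolume $\Delta$ is therefore at least $K/2g$. The covolume of $\Lambda$ is $Y=\nu\Delta$.

By the Cauchy–Binet formula, some $t$ coordinates of $x^0$ generate a subgroup of finite index at least $\Delta m^{-t/2}$ in $G/\text{torsion}$. Their heights are at most $H$. Minkowski's second theorem for the height norm then gives independent $\beta_1,\dots,\beta_t\in G$ with $\prod h(\beta_j)\le t!\,m^{t/2}H^t/\Delta$. A primitive $\nu$-th root of unity has degree $\gg\nu/\log3\nu$. So Lemma 4 yields

$$D\ge Y\,(mH\log3Y\log3D)^{-n^c}.\tag{11}$$

*The upper estimate.* Let $\xi$ be a shortest nonzero vector of the lattice dual to $\Lambda$ in $\Lambda\otimes\mathbb R$. Then $\Lambda'=\Lambda\cap\xi^\perp$ has covolume $Y|\xi|\le\sqrt m\,Y^{1-1/m}$.

The subgroup $\mathbb T\subset\mathbb G_m^{\,m}$ defined by $\Lambda'$ contains $x^0$ and has dimension $t+1$. Its multidegrees are minors of a basis of $\Lambda'$, so its degree is at most $m^{n+1}Y^{1-1/m}$.

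Consider the equations

$$\sum_i\tilde P_i(k)x_{ik}=0\qquad(k\in S),\tag{12}$$

with the convention $x_{1k}=x_{i0}=1$. The unknowns are $x\in\mathbb T$ and polynomials $\tilde P_i$ with $\deg\tilde P_i\le\deg P_i$, where $\tilde P_1$ is monic of the same degree as $P_1$. These are equations of degree at most two over $\mathbb Q$ on a variety of dimension at most $2n$.

We show below that $(x^0,P)$ is an isolated solution. Its conjugates are then isolated too, and Bézout's theorem gives

$$D\le4^nm^{n+1}Y^{1-1/m}.$$

Together with (11), this gives $Y^{1/m}\le(mH\log3Y)^{n^c}$. Hence $\log Y\le n^cm\log(mH)$, which proves the lemma.

*Isolation.* Suppose that a curve of solutions passes through $(x^0,P)$. On a finite cover of it we can write

$$x_{ik}=\alpha_i^k\,y_i^{\,k}\,\tau^{\xi_{ik}}.$$

Here $\xi$ has been scaled to be integral, and $y_i,\tau$ are rational functions equal to $1$ at the base point. The point $x$ is not constant, because $S$ determines $\psi$. There are two cases.

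First suppose that no two of the columns $(x_{ik})_i$ have a constant quotient. For $k\ne0$, split the nonzero terms of (12) into minimal vanishing subsums over the function field. These subsums connect all the blocks. Otherwise a proper subsum of blocks would vanish at the base point, contrary to regularity.

We use the theorem of Evertse and Zannier ⁽¹⁸⁾. For a homogeneous linear equation with $j$ terms over a function field of characteristic zero, with unknowns in a group of rank $\rho$ modulo constants, the projective solutions without vanishing subsums fall into at most $j^{2\rho+1}$ classes modulo constants.

For a subsum of $j$ terms we have $\rho\le j$: one generator comes from $y$, and $j-1$ come from $\tau$. The partition and these classes determine the column up to constants. Hence $|S|-1\le n^n\cdot n^{3n}$, a contradiction.

Now suppose that two columns have a constant quotient. Replacing $\tau$ by a root of it, we obtain

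$$x_{ik}=\alpha_i^k\tau^{\eta_{ik}},$$

where $\tau$ is nonconstant and the integers $\eta_{ik}$ are not all zero, with $\eta_{1k}=\eta_{i0}=0$.

At a zero of $\tau$ on the complete curve, choose a local parameter $\pi$ with $\tau=\pi^e(1+\cdots)$. Write $\tilde P_i=\pi^{v_i}(Q_i+\cdots)$ with polynomials $Q_i\ne0$, and put $w(k)=\sum Q_i(k)\alpha_i^k$. The lowest order in (12) gives $w_{I_k}(k)=0$, where $I_k$ is the set of indices minimizing $v_i+e\eta_{ik}$.

If $I_k$ is a proper subset, then $k\in B(w)$. So for more than two thirds of $S$ all indices are minimizing, and $\eta_{ik}=(v_1-v_i)/e=:\eta_i$. These zeros determine $\psi$ up to a factor. Therefore $(\tilde P_i\tau^{\eta_i})_i$ is proportional to $(P_i)_i$, and (12) becomes

$$\sum_iP_i(k)\alpha_i^k\,\tau^{\eta_{ik}-\eta_i}=0\qquad(k\in S).$$

By regularity, the exponent $\eta_{ik}-\eta_i$ does not depend on $i$, so it is zero. Taking $k=0$ gives $\eta_i=0$. Then all the $\eta_{ik}$ vanish, a contradiction. ∎

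*Completion of the induction.* Let $M$ be eight times the bound in Lemma 5, rounded up to an integer. If there are fewer than $M$ regular zeros, we are done. Otherwise choose a set $Z_0$ of $M$ regular zeros with the least possible diameter $D_0$. Every half-open interval of length $D_0$ then contains fewer than $M$ regular zeros.

Each $B(w)$ contains at most an eighth of $Z_0$. The set $B(w)\cap Z_0$ is determined by which of at most $2^nM+n$ linear forms on $W$ vanish at $w$. So there are at most $(2^{n+1}M)^n$ such sets.

Put $m_0=\lceil n^{6n}\log M\rceil$; for large $C$ we have $m_0\le M$. By Hoeffding's inequality, a given $B(w)$ contains more than a quarter of a random $m_0$-element subset of $Z_0$ with probability at most $e^{-m_0/32}$. Hence there is a subset $S_0\subset Z_0$ of size $m_0$ of which each $B(w)$ contains at most a quarter.

Translate so that $0\in S_0$. Let $g_0$ be the greatest common divisor of $S_0$, and put

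$$q_0=\max(D_0h,\ n^{c_1}m_0^2),$$

where $c_1$ is a large absolute constant. For any regular zero $k$, Lemma 6 applies to $S_0\cup\{k\}$. With $X=\max(|k|h,q_0)$ it gives

$$h(k/g_0)\le n^cm_0\log(4m_0X)\le X/8n^3.\tag{13}$$

Write $\psi(k)=\sum a_{ie}(k/g_0)^e\alpha_i^k$. Up to a factor, the vector $a$ is determined by the equations at the points of $S_0$. By (13), each of these equations has height at most $2nq_0$. Cramer's rule gives $h(a)\le3n^2q_0$.

*Distant zeros.* Let $k$ be regular with $|k|h\ge12n^4q_0$. Apply Lemma 3 to the nonzero terms of $\psi(k)$, with $z=(a_{ie}(k/g_0)^e)$. For $g$ take the vector of the corresponding roots, or of their inverses when $k<0$. In both cases $h(g)\ge h/n$. By (13),

$$h(z)\le3n^2q_0+|k|h/8n^2\le|k|h(g)/2n.$$

So these zeros lie in $n^c$ proper subspaces. Each subspace supplies an element of $W$, not proportional to $\psi$, that vanishes at the corresponding zeros. By Lemma 5 there are at most $n^cM$ distant zeros.

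*Near zeros.* Let $|k|h<12n^4q_0$. If $q_0=D_0h$, the minimality of $D_0$ bounds the number of such regular zeros by $(24n^4+1)M$. Otherwise, cover this range by $n^cm_0^2$ intervals of length $n^{-c_0}/h$. Lemma 2(b) then gives the bound $n^{cn}(\log M)^2$.

Adding $|B(\psi)|$, we find that the number of isolated zeros is at most

$$n^{c+C(n-1)}+C^2n^{cn}.$$

For a sufficiently large absolute $C$, this is at most $n^{Cn}$ for all $n\ge2$, and the induction is complete. Adding the progressions of non-isolated zeros and enlarging $C$ proves Theorem 1.

*Proof of Theorem 2.* The sequence $j\mapsto(p(N),A^jb)$ has order at most $n$. Conversely, every real sequence of order at most $n$ has this form with a real nonsingular $A$. So part (a) follows from Theorem 1 and the example $\psi+\bar\psi$.

For (b), let $x^0$ be an optimal terminal state. The reachable set is convex, so there is a subgradient $-p(N)$ of $F$ at $x^0$ such that $x^0$ maximizes $(p(N),\cdot)$ on it. We have $p(N)\ne0$, since $x^0$ is not a global minimum. By the subgradient inequality, every other optimal terminal state maximizes the same functional.

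As observed in ⁽¹⁾, this linear problem splits into its separate steps. Hence every optimal control satisfies the maximum condition with these same adjoint variables.

At a singular step, some edge direction $b$ has $(p(N),A^{N-1-k}b)=0$. By the hypotheses, the sequence $(p(N),A^jb)$ is nonzero, and each of its nonzero functions $f_{\beta,e}$ is a single term. All its zeros are therefore isolated, and there are at most $n^{Cn}$ of them. Summing over the edges proves (b). ∎

Under the hypotheses of Theorem 2(b), the optimal adjoint vector sought by the algorithm of ⁽¹⁾ thus fixes $\varphi(u(k))$ at all but a bounded number of steps. What remains is a convex problem whose size does not depend on the horizon.

The constant $C$ has not been computed. Theorem 1 is sharp in order for the number of progressions. We do not claim sharpness for non-degenerate sequences, that is, those in which no ratio of roots is a root of unity. For these the construction in ⁽¹⁹⁾ gives only about $n^2/2$ zeros.

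## REFERENCES

1. A. I. Propoi, On a problem of optimal discrete control, Dokl. Akad. Nauk SSSR (1964); SovietRxiv ru-196401.53754.
2. C. Lech, Ark. Mat., **2**, 417 (1953).
3. W. M. Schmidt, Acta Math., **182**, 243 (1999); Publ. Math. Debrecen, **56**, 609 (2000).
4. F. Amoroso, E. Viada, On the zeros of linear recurrence sequences, Acta Arith., **147**, 387 (2011).
5. F. Amoroso, E. Viada, Small points on subvarieties of a torus, Duke Math. J., **150**, 407 (2009).
6. J.-H. Evertse, H. P. Schlickewei, W. M. Schmidt, Ann. of Math., **155**, 807 (2002).
7. J.-H. Evertse, The number of solutions of linear equations in roots of unity, Acta Arith., **89**, 45 (1999).
8. J.-H. Evertse, R. G. Ferretti, A further improvement of the quantitative Subspace Theorem, Ann. of Math., **177**, 513 (2013); arXiv:1008.2340.
9. J.-H. Evertse, On the quantitative Subspace Theorem, arXiv:1008.2268.
10. E. Bombieri, D. Masser, U. Zannier, Int. Math. Res. Not., No. 20, 1119 (1999).
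11. E. Bombieri, W. Gubler, *Heights in Diophantine Geometry*, Cambridge, 2006.
12. M. Mignotte, Sur un théorème de M. Langevin, Acta Arith., **54**, 81 (1989).
13. E. Dobrowolski, Acta Arith., **34**, 391 (1979).
14. J. Forster, J. Comput. System Sci., **65**, 612 (2002).
15. D. Roy, J. L. Thunder, An absolute Siegel's lemma, J. Reine Angew. Math., **476**, 1 (1996).
16. J.-H. Evertse, An improvement of the quantitative Subspace theorem, Compositio Math., **101**, 225 (1996).
17. F. Amoroso, E. Viada, Small points on rational subvarieties of tori, Comment. Math. Helv., **87**, 355 (2012).
18. J.-H. Evertse, U. Zannier, Linear equations with unknowns from a multiplicative group in a function field, Acta Arith., **133**, 159 (2008); arXiv:math/0401231.
19. E. Bavencoffe, J.-P. Bézivin, Monatsh. Math., **120**, 189 (1995).
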